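\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,times}
\newcommand{\indep}{\mbox{$\,\perp\!\!\!\perp\,$}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cN}{\mathcal{N}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem{condition}{Condition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{ex}{Example}

\begin{document}

\title{\bf How Much Stochastic Mechanistic Interaction\\ Can Escape Detection?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Berzuini and Dawid showed that superadditive risks reveal mechanistic interaction, understood as departure from a generalized noisy OR model in some unobserved context. We ask how much better other tests could do, in the worst case, when there are $n$ binary unconfounded factors with monotone effects and interaction between any two of them is sought. If no risk exceeds $\rho<1$ and there is no superadditivity, the risks can be explained with interaction in at most a fraction $\kappa$ of the population, where $(1-\kappa)e^{-\rho/(1-\kappa)}=1-\rho$. We prove a matching lower bound. For each $\varepsilon>0$ there is $c>0$ such that, for large $n$, any fixed collection of at most $\exp(2^{cn})$ valid tests, each an arbitrary function of at most $2^{cn}$ linear summaries of the exact risks, is passed by risks bounded by $\rho$ that force interaction in a fraction at least $\kappa-\varepsilon$. Using a theorem of Pelleriti and Pokutta, we obtain the same bound for semidefinite programs of order $\exp(2^{cn})$. When risks are unrestricted, such tests can miss interaction that is identifiably present in almost everyone.
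\end{abstract}

\section{Introduction}

Suppose that the probability of an outcome event $Y=1$ can be raised by any of $n$ binary factors, such as exposures or genetic variants. We wish to learn whether some two of them interact mechanistically. \citet{BD}, hereafter BD, give this question a probabilistic meaning. Two factors interact in a given context if switching on one of them strengthens the multiplicative effect of the other on the probability of escaping the event.

The context is usually unobserved, so that we see only risks averaged over contexts. Write $R_{ab}$ for the risk when a pair of factors takes the values $(a,b)$, the others being held fixed. Under assumptions of monotonicity and no confounding, BD show that interaction follows from
\begin{equation}\label{eq:super}
\mbox{\em Superadditivity:}\qquad R_{11}-R_{10}-R_{01}+R_{00}>0.
\end{equation}
Each such test uses four of the $2^n$ available risks. It is natural to hope that tests combining many more risks, perhaps non-linearly, would leave much less interaction undetected.

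We measure what a collection of tests can miss as follows. The full table of risks implies a sharp lower bound on the proportion of the population in which interaction is present. We call this the \emph{forced prevalence}, and ask how large it can be for a table that passes all the tests. Thus we count only interaction that could in principle be established from the data.

The answer depends on the largest risk, $\rho$. For $0<\rho<1$ let $\kappa=\kappa(\rho)\in(0,1)$ solve
\begin{equation}\label{eq:kappa}
(1-\kappa)\,e^{-\rho/(1-\kappa)}=1-\rho,
\end{equation}
and put $\kappa(1)=1$. The solution exists and is unique because $\theta e^{-\rho/\theta}$ increases strictly on $(0,1]$ from $0$ to $e^{-\rho}>1-\rho$. Some values are
\[
\begin{array}{c|cccccc}
\rho & 0.1 & 0.25 & 0.5 & 0.75 & 0.9 & 1\\ \hline
\kappa(\rho) & 0.005 & 0.030 & 0.118 & 0.286 & 0.464 & 1
\end{array}
\]
The superadditivity tests never miss a forced prevalence above $\kappa(\rho)$, whatever the value of $n$ (Theorem~\ref{thm:upper}). Our main result, Theorem~\ref{thm:main}, is that for large $n$ this guarantee is almost impossible to improve. A collection of valid tests that lowers it by a fixed amount must contain either a test using exponentially many linear summaries of the risks, or doubly exponentially many tests. Theorem~\ref{thm:sdp}, which relies on a rank bound of \citet{PP}, gives a doubly exponential bound for tests expressed as linear or semidefinite programs with auxiliary variables. All these bounds apply when the risks are known without sampling error.

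Earlier work has supplied sufficient conditions for interaction among many factors, and bounds on its prevalence for two. We know of no earlier bound on what all tests of a given size can achieve against BD's null hypothesis. Section~\ref{sec:related} describes the nearest results and the sources of our methods.

\section{Assumptions and notation}

Let $A=(A_1,\ldots,A_n)$ be the factors. We identify a value of $A$ with the set $x\subseteq\{1,\ldots,n\}$ of factors that are present, and call it a \emph{cell}. We work within one stratum of the observed context variables, which we suppress, and write $U$ for the unobserved ones. Following BD, the regime indicator $\sigma$ records whether $A$ is merely observed or is set to some cell by intervention. Put
\[
\pi_u(x)=P(Y=0\mid U=u,\ \sigma=x).
\]
We adopt BD's structural and causal conditions in the following form.

\begin{condition}\label{c:mono}
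For each $u$, we have $\pi_u(x)\ge\pi_u(y)$ whenever $x\subseteq y$.
\end{condition}

\begin{condition}\label{c:causal}
$Y\indep\sigma\mid(A,U)$ and $U\indep(A,\sigma)$.
\end{condition}

We also suppose that every cell has positive observational probability. By Condition~\ref{c:causal}, the observational probability of $Y=0$ given $A=x$ is
\begin{equation}\label{eq:mix}
S(x)=\E\,\pi_U(x).
\end{equation}
The risk in cell $x$ is $R(x)=1-S(x)$. The law of $(A,Y)$ tells us nothing more about the contexts than \eqref{eq:mix}.

A \emph{table} is a non-increasing function from cells to $[0,1]$. A \emph{population} is a probability distribution for the table $\pi_U$, and it \emph{explains} $S$ if \eqref{eq:mix} holds. For real functions on cells we write $w\cdot S=\sum_x w(x)S(x)$, $\|w\|_1=\sum_x|w(x)|$ and $\|S\|_\infty=\max_x|S(x)|$. A function $g$ is \emph{submodular} if $g(x\cup y)+g(x\cap y)\le g(x)+g(y)$ for all cells $x,y$. We write $t_+=\max(t,0)$.

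\section{Interaction and its detection}

\subsection{The null hypothesis}

Call two cells $x,y$ \emph{adjacent} if $|x\setminus y|=|y\setminus x|=1$. Then $x\cap y$, $x$, $y$ and $x\cup y$ form a $2\times2$ layout for one pair of factors, with the others held fixed.

\begin{definition}
A table $\pi$ is \emph{null} if, for all adjacent $x,y$,
\begin{equation}\label{eq:null}
\pi(x\cup y)\,\pi(x\cap y)\ge\pi(x)\,\pi(y).
\end{equation}
There is \emph{mechanistic interaction} in context $u$ if $\pi_u$ is not null.
\end{definition}

\noindent This is BD's interval null hypothesis, applied to every pair of factors under intervention on the rest, as in their \S5. We shall need one consequence of it.

\begin{lemma}\label{lem:prod}
If $\pi$ is null, then $\pi(x\cup y)\ge\pi(x)\pi(y)$ for all cells $x,y$.
\end{lemma}

\begin{proof}
Since $\pi(y\setminus x)\ge\pi(y)$, we may take $x$ and $y$ disjoint. We may also assume $\pi(x)\pi(y)>0$. Let $q_{ij}$ be the value of $\pi$ at the union of the first $i$ elements of $x$ and the first $j$ elements of $y$. All $q_{i0}$ and $q_{0j}$ are positive, and \eqref{eq:null} gives $q_{ij}q_{i-1,j-1}\ge q_{i-1,j}q_{i,j-1}$. By induction all $q_{ij}$ are positive. Multiplying these inequalities and cancelling, we get $\pi(x\cup y)\pi(\emptyset)\ge\pi(x)\pi(y)$. Finally $\pi(\emptyset)\le1$.
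\end{proof}

\subsection{Forced prevalence and valid tests}

Let $\cN$ be the convex set of tables that can be explained by a population whose contexts are all null.

\begin{definition}
The \emph{forced prevalence} $\iota(S)$ of a table $S$ is the infimum of $P(\pi_U\mbox{ is not null})$ over all populations that explain $S$.
\end{definition}

\begin{definition}
A \emph{test} is a rule that either passes or rejects each table. It is \emph{valid} if it passes every member of $\cN$. It has \emph{rank} at most $q$ if its decision depends on $S$ only through $w_1\cdot S,\ldots,w_q\cdot S$, for some fixed $w_1,\ldots,w_q$. A \emph{battery} is a collection of valid tests, and a table passes the battery if it passes each of them.
\end{definition}

\noindent Each summary $w_k\cdot S$ may involve all $2^n$ cells, and the decision may be any function of the summaries.

Each superadditivity test \eqref{eq:super} has rank one. To recall why it is valid, write the four values in \eqref{eq:null} as $\pi_{11},\pi_{00},\pi_{10},\pi_{01}$. Either all are zero, or $\pi_{00}>0$ and
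\[
\pi_{00}(\pi_{11}+\pi_{00}-\pi_{10}-\pi_{01})\ge(\pi_{00}-\pi_{10})(\pi_{00}-\pi_{01})\ge0 .
\]
Averaging over contexts shows that no member of $\cN$ exhibits superadditivity.

\section{What superadditivity guarantees}

\begin{theorem}\label{thm:upper}
Let $0<\rho\le1$. If a table $S$ has all its risks at most $\rho$ and exhibits no superadditivity, then $\iota(S)\le\kappa(\rho)$.
\end{theorem}

\begin{proof}
We may assume $\rho<1$. Put $\theta=1-\kappa(\rho)$ and $h(r)=1-r-\theta e^{-r/\theta}$. Then $h(0)=1-\theta$, $h(\rho)=0$ by \eqref{eq:kappa}, and $h'(r)=e^{-r/\theta}-1\le0$ for $r\ge0$. Hence
\[
\pi_0=e^{-R/\theta},\qquad \pi_1=h(R)/(1-\theta)
\]
are tables, and $S=\theta\pi_0+(1-\theta)\pi_1$. Absence of superadditivity in $R$ is exactly inequality \eqref{eq:null} for $\pi_0$.
\end{proof}

\noindent {\bf Comment}. The same proof applies to ordinal or continuous factors, provided that no $2\times2$ layout of their levels is superadditive.

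\section{Tables that conceal interaction}\label{sec:constr}

The idea of the lower bound is as follows. We group the factors into exponentially many overlapping blocks. Each block on its own will carry a risk of about $\rho/p$, where $p$ is a large constant, while certain unions of $p$ blocks will carry a risk of about $\rho$. These unions are spread so evenly that, by Lemma~\ref{lem:prod}, null contexts could raise their average risk only to about $1-e^{-\rho}$. Nevertheless, any moderate number of the unions can be explained by null contexts that are susceptible to one block in each.

\subsection{Blocks of factors}

The first lemma lets us prescribe susceptibility separately for each block. It adapts a construction of \citet{BH}. Part (b) is the additional property that we require.

\begin{lemma}\label{lem:blocks}
For $0<\eta<1$ there are constants $K$ and $c_0>0$ with the following property. For all large $n$ and any index set $I$ with $|I|\le2^{c_0n}$, there are cells $B_i$ $(i\in I)$ and non-decreasing submodular functions $g_T$ $(T\subseteq I)$, with values in $[0,1]$, such that:
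\begin{enumerate}
\item[(a)] $g_T(B_i)=1$ if $i\in T$, and $g_T(B_i)\le\eta$ if $i\notin T$;
\item[(b)] for each cell $x$ there is $J(x)\subseteq I$, with $|J(x)|\le K$, such that $g_T(x)$ depends on $T$ only through $T\cap J(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $K=\lceil13/\eta^2\rceil$, $\lambda=\eta/K^2$, $h=\lceil2/\lambda\rceil$ and $b=\lfloor n/h\rfloor$. Form $b$ disjoint groups of $h$ factors, and let each $B_i$ contain one factor from each group, all chosen independently and uniformly. By Hoeffding's inequality, two given blocks share more than $\lambda b$ factors with probability at most $\exp(-b\lambda^2/2)$. Taking $c_0=\lambda^2/(8h)$, we may therefore fix blocks of which no two share more than $\lambda b$ factors.

Write $\nu(y)=|y|/b$ and $t_i(y)=|y\cap B_i|/b$. For any set $H$ of $k$ indices, Bonferroni's inequality gives
\begin{equation}\label{eq:bonf}
\sum_{i\in H}t_i(y)\le\nu(y)+\lambda k(k-1)/2 .
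\end{equation}
Call $y$ \emph{small} if $\nu(y)\le6/\eta$. For small $y$ let $J(y)=\{i:t_i(y)>\eta/2\}$, and otherwise let $J(y)=\emptyset$. Then $|J(y)|<K$, since \eqref{eq:bonf} applied to $K$ members of $J(y)$ would give $13/(2\eta)\le6/\eta+\eta/2$. Define
\begin{align*}
f_T(y)&=\nu(y)-\sum_{i\notin T}\{t_i(y)-\eta\}_+,\\
g_T(x)&=\min\big(\{1\}\cup\{f_T(y):y\supseteq x,\ y\mbox{ small}\}\big).
\end{align*}
Clearly $g_T$ is non-decreasing. The function $f_T$ is submodular, since $\nu$ is additive and each subtracted term is a convex function of $|y\cap B_i|$.

For small $y$ let $H(y)=\{i\notin T:t_i(y)>\eta\}$ and $k=|H(y)|<K$. From \eqref{eq:bonf} and $t_i\le1$, respectively, we obtain
\[
f_T(y)\ge k\eta/2,\qquad f_T(y)\ge\nu(y)-k .
\]
So $g_T\ge0$. Moreover, if $y$ is small and $f_T(y)<1$, then $\nu(y)<1+2/\eta<3/\eta$.

We check the submodular inequality for $g_T$ at $x,x'$. If $g_T(x)=1$ or $g_T(x')=1$, it follows from monotonicity. Otherwise let $y,y'$ attain the two minima. By the last paragraph $y\cup y'$ is small, as is $y\cap y'$. Therefore
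\[
g_T(x\cup x')+g_T(x\cap x')\le f_T(y\cup y')+f_T(y\cap y')\le g_T(x)+g_T(x').
\]

For (a), if $i\notin T$ then $f_T(B_i)\le1-(1-\eta)=\eta$. If $i\in T$ and $y\supseteq B_i$ is small, then \eqref{eq:bonf} applied to $H(y)\cup\{i\}$ gives $f_T(y)\ge1+k\eta-\lambda k(k+1)/2\ge1$.

For (b), we may assume $x$ small, since otherwise $g_T(x)=1$. Let $y$ minimize $f_T$ among small supersets of $x$. We claim that $H(y)\subseteq J(x)$. Suppose instead that $i\in H(y)\setminus J(x)$. Obtain $y'$ from $y$ by deleting the elements of $B_i$ that lie neither in $x$ nor in another block indexed by $H(y)$. Then $t_i(y')\le\eta/2+K\lambda<\eta$, and the other subtracted terms in $f_T$ are unchanged. So
\[
f_T(y')-f_T(y)=-\{t_i(y)-t_i(y')\}+\{t_i(y)-\eta\}=t_i(y')-\eta<0,
\]
a contradiction. Now let $T'$ agree with $T$ on $J(x)$. By the claim, $H(y)$ is disjoint from $T'$, so $f_{T'}(y)\le f_T(y)$ and $g_{T'}(x)\le g_T(x)$. The reverse inequality follows by symmetry.
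\end{proof}

\subsection{A locally solvable system}

Let $p\ge4$ be a power of two, and $\F$ the field with $p$ elements. We use $N$ variables $z=(z_1,\ldots,z_N)\in\F^N$ and $M=p^4N$ constraints. Constraint $\ell$ has a list $(v_{\ell j})_{j\in\F}$ of variable indices, repetitions being allowed, and a shift $\xi_\ell=(\xi_{\ell j})_{j\in\F}\in\F^p$. It is \emph{satisfied} by $z$ if there are $\alpha,\beta\in\F$ with
\[
z_{v_{\ell j}}=\xi_{\ell j}+\alpha+\beta j\qquad\mbox{for all }j\in\F .
\]
Put $I=\{1,\ldots,N\}\times\F$. Call the array $\xi=(\xi_\ell)$ \emph{mixing} if every $\phi:I\to[0,1]$, with average value $\bar\phi$, satisfies
\begin{equation}\label{eq:mixing}
\frac1{Mp^2}\sum_{\ell,\alpha,\beta}\ \prod_{j\in\F}\phi(v_{\ell j},\,\xi_{\ell j}+\alpha+\beta j)\ \ge\ \bar\phi^{\,p}-\frac2p .
\end{equation}

\begin{lemma}\label{lem:lists}
There is $\gamma=\gamma(p)>0$ such that, for all large $N$, the lists can be chosen so that:
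\begin{enumerate}
\item[(a)] any $s\le\gamma N$ of the lists together contain at least $(p-5/4)s$ distinct variables;
\item[(b)] at least half of all arrays $\xi$ are mixing.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose all $v_{\ell j}$ and $\xi_{\ell j}$ independently and uniformly, and take $\gamma\le1/p$. When the entries of $s$ given lists are revealed in turn, each repeats an earlier one with conditional probability at most $ps/N$. Hence (a) fails with probability at most
\[
\sum_{1\le s\le\gamma N}\binom Ms2^{ps}\Big(\frac{ps}N\Big)^{5s/4}
\le\sum_{s\ge1}\big(3\cdot2^p\,p^{21/4}\gamma^{1/4}\big)^s,
\]
which is at most $1/4$ if $\gamma$ is small.

For fixed $\phi$, the left side of \eqref{eq:mixing} is an average of $M$ independent variables in $[0,1]$, each with mean $\bar\phi^{\,p}$. By Hoeffding's inequality it falls below $\bar\phi^{\,p}-1/p$ with probability at most $\exp(-2p^2N)$. There are $(p^2+1)^{pN}$ functions $\phi$ whose values are multiples of $p^{-2}$. For large $N$, the probability that this happens for any of them is thus at most $1/4$. Rounding an arbitrary $\phi$ down to such a function does not increase the left side, and lowers $\bar\phi^{\,p}$ by at most $1/p$. So $\xi$ is mixing with probability at least $3/4$. By Markov's inequality the lists violate (b) with probability at most $1/2$, and some choice therefore satisfies both (a) and (b).
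\end{proof}

Fix such lists. From now on the array $\xi$ is uniformly distributed. For a set $L$ of constraints, write $\xi_L=(\xi_\ell)_{\ell\in L}$, and let $\mu_L^\xi f$ be the average of $f(z)$ over all $z$ that satisfy the constraints in $L$. The next lemma uses the linear algebra of \citet{Grig}, \citet{Sch} and \citet{Tul}.

\begin{lemma}\label{lem:local}
Let $4K\le\gamma N$. For every $\xi$, any set of at most $\gamma N$ constraints has a common solution. For every set $Q$ of at most $K$ variables there is a set $L_Q$ of at most $4K$ constraints, not depending on $\xi$, such that
\begin{equation}\label{eq:local}
\E\big(\mu^\xi_{L_Q}f\mid\xi_L\big)=\mu_L^\xi f
\end{equation}
whenever $f$ depends only on the variables in $Q$ and $|L|\le\gamma N$.
\end{lemma}

\begin{proof}
Let $D\subseteq\F^p$ be the annihilator of the functions $j\mapsto\alpha+\beta j$. These functions can take arbitrary values at any two points, so a non-zero member of $D$ has at least three non-zero entries. For $d=(d_1,\ldots,d_M)\in D^M$, let $|d|$ be the number of non-zero components $d_\ell$, and define $\partial d\in\F^N$ by
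\[
(\partial d)_v=\sum_{(\ell,j):\,v_{\ell j}=v}d_{\ell j}.
\]
Suppose $|d|=s\le\gamma N$. Among the $ps$ positions of the corresponding lists, at most $5s/2$ share their variable with another such position, by Lemma~\ref{lem:lists}(a). At least $3s$ positions carry a non-zero $d_{\ell j}$. Hence
\begin{equation}\label{eq:weight}
|d|\le\gamma N\quad\Longrightarrow\quad\partial d\mbox{ has at least $|d|/2$ non-zero entries.}
\end{equation}

Let $D_L$ consist of those $d$ that vanish outside $L$. The constraints in $L$ say that $\partial d\cdot z=d\cdot\xi$ for all $d\in D_L$. If $|L|\le\gamma N$, then $\partial$ is injective on $D_L$ by \eqref{eq:weight}. The solutions therefore form a non-empty coset of the annihilator of $\partial D_L$. Fix a non-trivial additive character $\chi$ of $\F$, and put $\chi_a(z)=\chi(a\cdot z)$ for $a\in\F^N$. It follows that
\begin{equation}\label{eq:char}
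\mu_L^\xi\chi_a=
\begin{cases}
\chi(d\cdot\xi)&\mbox{if $a=\partial d$ with $d\in D_L$,}\\
0&\mbox{if $a\notin\partial D_L$.}
\end{cases}
\end{equation}

Let $V$ be the set of $d$ such that $|d|\le\gamma N$ and $\partial d$ vanishes outside $Q$. By \eqref{eq:weight} each member has $|d|\le2K$. Since $4K\le\gamma N$, the set $V$ is a vector space. Let $L_Q$ be the set of $\ell$ for which some $d\in V$ has $d_\ell\ne0$. For each such $\ell$, a uniformly chosen member of $V$ has $d_\ell\ne0$ with probability at least $1/2$. Hence $|L_Q|\le4K$. As $V\subseteq D_{L_Q}$, the map $\partial$ is injective on $V$.

By linearity it is enough to prove \eqref{eq:local} for $f=\chi_a$, with $a$ vanishing outside $Q$. Any $d$ appearing in \eqref{eq:char}, for $L$ or for $L_Q$, then belongs to $V$. If $a\notin\partial V$, both sides of \eqref{eq:local} vanish. Otherwise $a=\partial d$ for a unique $d\in V$, and $\mu^\xi_{L_Q}\chi_a=\chi(d\cdot\xi)$. Its conditional expectation given $\xi_L$ is $\chi(d\cdot\xi)$ if $d\in D_L$, and zero if not. This agrees with \eqref{eq:char}.
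\end{proof}

\subsection{The tables}

Fix $0<\rho\le1$ and $0<\varepsilon<\kappa(\rho)$. Put $\theta_1=1-\kappa(\rho)+\varepsilon$, so that $\theta_1e^{-\rho/\theta_1}>1-\rho$. The function
\[
\psi(\theta)=\theta\Big(1-\frac{\rho+2/p}{p\,\theta}\Big)_+^{\,p}\qquad(\theta>0)
\]
is non-decreasing, and tends to $\theta e^{-\rho/\theta}$ as $p\to\infty$. We fix a power of two $p\ge8$ such that
\begin{equation}\label{eq:p}
\psi(\theta_1)>1-\rho+7/p .
\end{equation}
Take $K$ and $c_0$ from Lemma~\ref{lem:blocks} with $\eta=p^{-3}$, and $\gamma$ from Lemma~\ref{lem:lists}. These constants depend only on $\rho$ and $\varepsilon$. Put $N=\lfloor2^{c_0n}/p\rfloor$, and let $n$ be so large that both lemmas apply and $\gamma N\ge4Kp^2+1$. We index the blocks by $I=\{1,\ldots,N\}\times\F$.

For a function $S$ on cells define
\[
a_v(S)=\frac1p\sum_{s\in\F}S(B_{(v,s)}),\qquad
m_{\xi\ell}(S)=\frac1{p^2}\sum_{\alpha,\beta\in\F}S\Big(\bigcup_{j\in\F}B_{(v_{\ell j},\,\xi_{\ell j}+\alpha+\beta j)}\Big).
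\]
Let $a(S)$ and $m_\xi(S)$ be their averages over $v$ and over $\ell$. These two numbers can force a high prevalence.

\begin{lemma}\label{lem:prev}
If $\xi$ is mixing, and a table $S$ satisfies
\[
a(S)\ge1-\rho/p-2/p^2,\qquad m_\xi(S)\le1-\rho+5/p,
\]
then $\iota(S)\ge\kappa(\rho)-\varepsilon$.
\end{lemma}

\begin{proof}
Take a population that explains $S$, and let $\theta$ be the probability of a null context. We must show $\theta\le\theta_1$, so we may assume $\theta>0$. Write $\E_0$ for expectation conditional on the context being null. Then
\[
\theta\,\E_0\{1-a(\pi_U)\}\le1-a(S)\le(\rho+2/p)/p .
\]
For a null table $\pi$, Lemma~\ref{lem:prod} and \eqref{eq:mixing}, with $\phi(i)=\pi(B_i)$, give $m_\xi(\pi)\ge a(\pi)^p-2/p$. By Jensen's inequality,
\[
1-\rho+5/p\ \ge\ \theta\,\E_0\,m_\xi(\pi_U)\ \ge\ \theta\{\E_0\,a(\pi_U)\}^p-2/p\ \ge\ \psi(\theta)-2/p .
\]
By \eqref{eq:p}, this implies $\theta<\theta_1$.
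\end{proof}

For $z\in\F^N$ put $T(z)=\{(v,z_v):1\le v\le N\}$, and define
\[
\pi_z(x)=p^{-g_{T(z)}(x)} .
\]
This is a null table, because $g_{T(z)}$ is non-negative, non-decreasing and submodular. It equals $1/p$ at every cell that contains a block indexed by $T(z)$. At each of the other blocks it is at least $p^{-\eta}\ge1-p^{-2}$. Consequently
\begin{align}
a_v(\pi_z)&\ge1-1/p&&\mbox{for every }v,\label{eq:av}\\
m_{\xi\ell}(\pi_z)&\le2/p&&\mbox{if $z$ satisfies constraint }\ell.\label{eq:ml}
\end{align}
For \eqref{eq:av}, note that $p^{-2}+(1-1/p)(1-p^{-2})\ge1-1/p$. For \eqref{eq:ml}, write $z_{v_{\ell j}}=\xi_{\ell j}+\alpha_0+\beta_0j$. Whenever $\beta\ne\beta_0$ there is a $j$ with $\alpha+\beta j=\alpha_0+\beta_0j$, so the union indexed by $(\alpha,\beta)$ contains a block indexed by $T(z)$.

By Lemma~\ref{lem:blocks}(b), $\pi_z(x)$ depends on $z$ only through a set $Q(x)$ of at most $K$ variables. Put $L(x)=L_{Q(x)}$ and
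\[
G_\xi(x)=\mu^\xi_{L(x)}\,\pi_z(x).
\]
Thus each entry of $G_\xi$ is an average over null contexts, but the distribution of contexts is allowed to change from cell to cell.

\begin{lemma}\label{lem:G}
\begin{enumerate}
\item[(a)] $G_\xi(x)$ depends on $\xi$ only through $\xi_{L(x)}$, and $|L(x)|\le4K$.
\item[(b)] If $|L|\le\gamma N$, then $\E(G_\xi\mid\xi_L)\in\cN$.
\item[(c)] For every $\xi$, the function $G_\xi$ is a table exhibiting no superadditivity, with $a(G_\xi)\ge1-1/p$ and $m_\xi(G_\xi)\le2/p$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is immediate. By \eqref{eq:local}, $\E\{G_\xi(x)\mid\xi_L\}=\mu_L^\xi\pi_z(x)$ for all $x$ simultaneously, which proves (b). Together with (a), this identity shows that, for every $\xi$,
\[
G_\xi(x)=\mu_L^\xi\pi_z(x)\qquad\mbox{if }L\supseteq L(x)\mbox{ and }|L|\le\gamma N.
\]
Since $4Kp^2+1\le\gamma N$, on any $p^2$ cells $G_\xi$ agrees with a single mixture of tables $\pi_z$. We may also require every $z$ in this mixture to satisfy one prescribed constraint. Monotonicity, absence of superadditivity, \eqref{eq:av} and \eqref{eq:ml} are linear inequalities involving at most $p^2$ cells each. They therefore pass to $G_\xi$, which proves (c).
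\end{proof}

\section{Limits to improvement}

\subsection{Main theorem}

\begin{theorem}\label{thm:main}
Let $0<\rho\le1$ and $0<\varepsilon<\kappa(\rho)$. There are $c,\delta>0$, depending only on $\rho$ and $\varepsilon$, such that the following holds for all sufficiently large $n$. Every battery of at most $\exp(2^{cn})$ tests, each of rank at most $2^{cn}$, is passed by a table $S$ such that:
\begin{enumerate}
\item[(i)] all the risks of $S$ are at most $\rho$, and they exhibit no superadditivity;
\item[(ii)] $\iota(S')\ge\kappa(\rho)-\varepsilon$ for every table $S'$ with $\|S'-S\|_\infty\le\delta$, and in particular for $S'=S$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use the construction of \S\ref{sec:constr}, with $c=c_0/5$ and $\delta=p^{-2}$. We shall show that, with overwhelming probability, the summaries used by any one test are exactly those of a member of $\cN$.

We first need a null table that can absorb small errors. Let $S^\circ(x)=n/(2n+|x|)$, which lies in $[1/3,1/2]$. Adding a factor lowers it by at least $1/(9n)$. For adjacent $x,y$, with $k=2n+|x|\le3n$, the left side of \eqref{eq:null} exceeds the right by
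\[
\frac{n^2}{k^2(k^2-1)}\ge\frac1{81n^2}.
\]
Perturbing each entry by at most $t\le1$ changes this difference by at most $4t$. Hence
\begin{equation}\label{eq:interior}
S^\circ+\Delta\mbox{ is a null table whenever }\|\Delta\|_\infty\le1/(400n^2).
\end{equation}

Define
\[
S_\xi=1-\rho+\rho\{(1-p^{-2})G_\xi+p^{-2}S^\circ\}.
\]
By Lemma~\ref{lem:G}(c), this is a table satisfying (i), with $a(S_\xi)\ge1-\rho/p-p^{-2}$ and $m_\xi(S_\xi)\le1-\rho+3/p$. By Lemma~\ref{lem:prev}, it satisfies (ii) whenever $\xi$ is mixing. Put $r=\rho/(400p^2n^2)$. The constant table $1$ is null, so Lemma~\ref{lem:G}(b) and \eqref{eq:interior} give
\begin{equation}\label{eq:absorb}
\E(S_\xi\mid\xi_L)+\Delta\in\cN\qquad\mbox{if }|L|\le\gamma N\mbox{ and }\|\Delta\|_\infty\le r .
\end{equation}

Now fix a valid test of rank at most $q=\lfloor2^{cn}\rfloor$, and let $W$ be the span of its weight vectors. By Auerbach's lemma, $W$ has a basis $(w_k)$ such that $\|w_k\|_1=1$ and every $w\in W$ has coordinates at most $\|w\|_1$ in absolute value. Put
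\[
b_{k\ell}=\sum_{x:\ \ell\in L(x)}|w_k(x)| .
\]
By Lemma~\ref{lem:G}(a), changing $\xi_\ell$ changes $w_k\cdot S_\xi$ by at most $b_{k\ell}$, and $\sum_\ell b_{k\ell}\le4K$. Let $\tau=4Kq/(\gamma N)$, and let $L$ be the set of $\ell$ such that $b_{k\ell}>\tau$ for some $k$. This set does not depend on $\xi$, and
\[
|L|\le4Kq/\tau=\gamma N,\qquad \sum_{\ell\notin L}b_{k\ell}^2\le4K\tau .
\]
Write $\bar S=\E(S_\xi\mid\xi_L)$. The bounded differences inequality \citep{McD}, applied conditionally on $\xi_L$, gives
\[
P\{|w_k\cdot(S_\xi-\bar S)|>t\}\le2\exp\{-2t^2/(4K\tau)\}.
\]
Take $t=r/q$ and sum over $k$. Outside an event of probability at most
\begin{equation}\label{eq:fail}
2q\exp\Big(-\frac{\gamma r^2N}{8K^2q^3}\Big),
\end{equation}
we then have $|w\cdot(S_\xi-\bar S)|\le r\|w\|_1$ for every $w\in W$. In that case the Hahn--Banach theorem supplies $\Delta$, with $\|\Delta\|_\infty\le r$, such that $w\cdot\Delta=w\cdot(S_\xi-\bar S)$ for every $w\in W$. The test makes the same decision on $S_\xi$ as on $\bar S+\Delta$, which belongs to $\cN$ by \eqref{eq:absorb}. So $S_\xi$ passes the test.

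Finally, $N/q^3\ge2^{2cn}/(2p)$ for large $n$. Hence \eqref{eq:fail} is at most $\exp(-c'2^{2cn}/n^4)$ for a constant $c'>0$. For large $n$, the probability that $S_\xi$ fails any of the at most $\exp(2^{cn})$ tests is therefore less than $1/2$. By Lemma~\ref{lem:lists}(b), there is a mixing $\xi$ for which $S_\xi$ passes them all.
\end{proof}

For a battery $\mathcal B$, let $\mathrm{miss}(\mathcal B,\rho)$ be the supremum of $\iota(S)$ over the tables that pass $\mathcal B$ and have all their risks at most $\rho$.

\begin{cor}
Let $0<\rho\le1$, and let $\mathcal B_n$ be a battery for $n$ factors, consisting of at most $\exp(2^{o(n)})$ tests of rank at most $2^{o(n)}$. Then
\[
\liminf_{n\to\infty}\ \mathrm{miss}(\mathcal B_n,\rho)\ge\kappa(\rho).
\]
For the battery of superadditivity tests, the limit exists and equals $\kappa(\rho)$.
\end{cor}

\begin{proof}
The inequality follows from Theorem~\ref{thm:main}. There are $\binom n22^{n-2}$ superadditivity tests, each of rank one, so it applies to them. Theorem~\ref{thm:upper} gives the reverse inequality.
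\end{proof}

\noindent {\bf Comment}. Both size limits in Theorem~\ref{thm:main} are best possible apart from the value of $c$. The single test that rejects every table outside $\cN$ has rank at most $2^n$. As for the number of tests, a table satisfying (ii) is at distance at least $\delta$ from $\cN$, so some $w$ with $\|w\|_1\le1$ separates it from $\cN$ with margin $\delta$. Any vector within $\delta/2$ of $w$ still separates it. A $(\delta/2)$-net of the unit ball thus yields at most $(1+4/\delta)^{2^n}$ valid tests of rank one that together reject all such tables.

\subsection{Tests with auxiliary variables}

Hypotheses about latent contexts are often tested by asking whether a system of inequalities in auxiliary unknowns is solvable. Such a test may have full rank. A \emph{semidefinite test of order $s$} passes $S$ when $\mathcal A(S,y)$ is positive semidefinite for some real vector $y$, where $\mathcal A$ is an affine map into the symmetric $s\times s$ matrices. A linear program with $s$ inequalities is the diagonal case.

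The \emph{psd rank} of a non-negative matrix is the least $k$ for which its entries can be written as $\mathrm{tr}(X_iZ_j)$, with $X_i,Z_j$ positive semidefinite of order $k$. We use two known results, in this subsection only.

\begin{description}
\item[\rm\em Factorization] (\citealp{GPT}; in this form, \citealp[Theorem~2.4]{PP}). Suppose that affine functions $f_i$ are non-negative on a set $\{G:\mathcal A(G,y)\succeq0\mbox{ for some }y\}$, with $\mathcal A$ of order $s$, and that points $G_j$ belong to this set. Then the matrix $(f_i(G_j))$ has psd rank at most $s+1$.

\item[\rm\em Rank bound] \citep[Main Theorem~1]{PP}. For each $0<t<1/2$ there are $C_1,C_2>0$ with the following property. Label the rows and the columns of a matrix by binary strings of a common length, with repetitions allowed. Suppose that any $2k$ bits of the label of a uniformly chosen row are independent and uniform, where $k\ge1$, and likewise for columns. Suppose that all entries lie in $[0,1]$, and that column $j$ lists the values at the row labels of a polynomial $F_j$ of degree at most $k$. Choose $j$ uniformly, flip each bit of its label independently with probability $t$, and evaluate $F_j$ at the result. If the expected value is at most $-h<0$, then the square of the psd rank is at least $C_2he^{C_1k}$.
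\end{description}

\begin{theorem}\label{thm:sdp}
Let $\rho,\varepsilon,c,\delta$ be as in Theorem~\ref{thm:main} and its proof. For all sufficiently large $n$, every valid semidefinite test of order at most $\exp(2^{cn})$ is passed by a table satisfying (i) and (ii).
\end{theorem}

\begin{proof}
Suppose that a valid test of order $s$ passes no such table. Let $\mathcal K$ be the set of tables $G$ without superadditivity for which $a(G)\ge1-1/p$ and $1-\rho+\rho G$ passes the test. For large $n$, this set has a semidefinite description of order at most $s+3^n$. It contains every $\pi_z$, by \eqref{eq:av} and validity. Moreover
\begin{equation}\label{eq:slack}
m_\xi(G)>4/p\qquad\mbox{for all $G\in\mathcal K$ and all mixing $\xi$},
\end{equation}
since otherwise $1-\rho+\rho G$ would satisfy (i) and, by Lemma~\ref{lem:prev}, also (ii).

For $\omega=(z,(\alpha_\ell,\beta_\ell)_{\ell\le M})\in\F^{N+2M}$, define an array $\zeta(\omega)$ by
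\[
\zeta(\omega)_{\ell j}=z_{v_{\ell j}}-\alpha_\ell-\beta_\ell j .
\]
The annihilator of the image of $\zeta$ is $\{d\in D^M:\partial d=0\}$. By \eqref{eq:weight}, each of its non-zero members has more than $\gamma N$ non-zero entries. So for uniform $\omega$, any $\lfloor\gamma N\rfloor$ entries of $\zeta(\omega)$ are independent and uniform. Write each element of $\F$ as $\log_2p$ bits. Then any $\lfloor\gamma N\rfloor$ bits of $\zeta(\omega)$, or of a fixed translate of it, are independent and uniform.

Fix a mixing array $\xi^0$. Every $\xi^0+\zeta(\omega)$ is also mixing: in \eqref{eq:mixing}, replace $\phi(v,\cdot)$ by $\phi(v,\cdot+z_v)$ and re-index $\alpha,\beta$ for each $\ell$. Form a matrix whose row $\omega'$ has label $\xi^0+\zeta(\omega')$, and whose column $\omega$ has label $\zeta(\omega)$ and polynomial
\[
F_\omega(\xi)=m_\xi(\pi_z)-4/p .
\]
By \eqref{eq:slack}, its entries lie in $[0,1]$, and by factorization its psd rank is at most $s+3^n+1$.

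Each $m_{\xi\ell}(\pi_z)$ depends on at most $p^2$ bits of $\xi$, so $F_\omega$ has degree at most $p^2\le k:=\lfloor\gamma N/2\rfloor$. At $\xi=\zeta(\omega)$, the vector $z$ satisfies every constraint, so each $m_{\xi\ell}(\pi_z)$ is at most $2/p$. Flipping bits with probability $t=p^{-3}$ alters a given $\xi_\ell$ with probability at most $1/p$. The expected value of $F_\omega$ after flipping is therefore at most $-1/p$. The rank bound gives
\[
(s+3^n+1)^2\ge C_2\,p^{-1}\exp(C_1\lfloor\gamma N/2\rfloor).
\]
Since $N=\lfloor2^{5cn}/p\rfloor$, this forces $s>\exp(2^{cn})$ for large $n$.
\end{proof}

\section{Examples}

The following examples show what the lower bounds do and do not exclude.

\begin{ex}
Take $\rho=1$, $\varepsilon=0.01$ and $0<c'<c$. For each set of $\lfloor2^{c'n}\rfloor$ cells, consider the test that rejects $S$ unless it agrees on those cells with some member of $\cN$. For large $n$ there are fewer than $\exp(2^{cn})$ such tests. Theorem~\ref{thm:main} thus gives a table in which \emph{any} $\lfloor2^{c'n}\rfloor$ of the risks are exactly those of a population free from interaction. Yet the risks taken together force interaction in at least $99\%$ of the population. Even an investigator who knows the whole table cannot demonstrate any interaction by quoting that many of its entries.
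\end{ex}

\begin{ex}
BD's criteria accommodate dichotomized factors. With many factors one might similarly form two weighted scores, dichotomize each, and study the resulting $2\times2$ table. For a fixed law of $A$, each of its four entries is a linear summary of $S$, so the strongest valid test based on them has rank at most four. Thresholding a weighted score can split the cells in only $2^{O(n^2)}$ ways. Theorem~\ref{thm:main} therefore covers a search through all pairs of weighted scores and all cutoffs.
\end{ex}

\begin{ex}
The interaction in $S_\xi$ is easy to demonstrate once a mixing $\xi$ is known. In one arm of a trial, give each subject a randomly chosen block. In the other, give a randomly chosen union from the definition of $m_\xi$. The probabilities of $Y=0$ in the two arms are $a(S_\xi)$ and $m_\xi(S_\xi)$. By Lemma~\ref{lem:prev}, it is enough to estimate them to within $\delta/2$, which requires a number of subjects independent of $n$. The obstacle is that no battery of the stated size can anticipate every $\xi$.
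\end{ex}

\begin{ex}
Further tests can help with particular tables. Let $n=3$ and $R(x)=\min(|x|/2,1)$, which exhibits no superadditivity. By Lemma~\ref{lem:prod} and Bonferroni's inequality, the contrast $\sum_i\pi(\{i\})-\sum_{i<j}\pi(\{i,j\})$ is at most $1$ for a null table. It is at most $3$ for any table, and for $S=1-R$ it equals $3/2$. Hence $\iota(S)\ge1/4$. Our results say that adding tests of this kind leaves the limiting worst case unchanged.
\end{ex}

\section{Related work}\label{sec:related}

\citet{Miet} explained how correlated susceptibilities allow a range of joint risks to be consistent with independent action. \citet{VR} derived empirical conditions for sufficient cause interaction, \citet{VRich} extended that theory to any number of binary causes, and \citet{Ram} developed a probabilistic treatment. Bounds on the prevalence of interaction between two exposures are given by \citet{Sjo}. These authors use definitions of interaction different from BD's. They determine what particular conditions or data imply, whereas Theorem~\ref{thm:main} bounds what every battery of a given size can achieve.

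The closest lower bound we know is that of \citet{CH}, who show that certifying that a set function is not a coverage function can require exponentially many of its values. Up to scale, coverage functions are the risk functions of mixtures of noisy OR models with no background risk. Their result thus bears on BD's \emph{point} null hypothesis, with distance measured by the proportion of negative coefficients in a certain transform. Theorem~\ref{thm:main} concerns the larger interval null. It allows arbitrary linear summaries, keeps a constant distance from the null in the risks themselves, and attains the exact constant $\kappa(\rho)$.

Several ingredients of our proof come from theoretical computer science. The idea of prescribing a submodular function independently on many nearly disjoint sets is due to \citet{BH}. Locally solvable linear systems on expanders are due to \citet{Grig} and \citet{Sch}, and \citet{Tul} used constraints defined by codes of dual distance three. The comparison between a union that is hit once and one that is hit by chance is familiar from the $1-1/e$ threshold of \citet{Feige}. Conditioning on a few influential coordinates, in order to pass from local to general relaxations, is in the spirit of \citet{CLRS}. Theorem~\ref{thm:sdp} applies the rank bound of \citet{PP}, which builds on \citet{KL}, and follows their use of a code and its translate as labels.

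\section{Discussion}

For many binary factors satisfying Conditions~\ref{c:mono} and \ref{c:causal}, we have determined the largest forced prevalence that superadditivity can miss. We have also shown that far more elaborate tests have the same limiting worst case. For a rare outcome the conclusion is reassuring, since $\kappa(\rho)=\rho^2/2+O(\rho^3)$. For a common outcome a substantial prevalence may go undetected, and enlarging the battery within the stated limits will not remove that possibility.

The lower bounds are asymptotic and concern the worst case. The constant $c$ given by our proof is very small, and the required $n$ is correspondingly large. The battery must be fixed in advance, although its members may be consulted in any data-dependent order. We make no claim about arbitrary algorithms that read the whole table, or about analyses that impose further assumptions on the contexts.

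It would be useful to know the exact worst case for a small number of factors, and the rate at which it approaches $\kappa(\rho)$. We also do not know whether the exponent $c$ can be taken independent of $\varepsilon$.

\end{document}
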